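# Period-by-period Estimation of Arbitrarily Time-varying Loadings in High-dimensional Functional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor loadings are usually estimated by averaging over time, so they must be constant or vary in a restricted way. We show that for $p$ fully observed functional time series of length $n$, the loading space can be estimated even if it changes arbitrarily at every period. We assume that the noise is i.i.d. over time and independent of the factors, that the factors form a short-memory linear process whose covariance eigenvalues decay at most polynomially, and that $\log p=o(n^{1/2})$. No covariance operator or eigenbasis is known, and the first half of the sample serves as history. Let $\kappa_t$ be the smallest singular value of the loading matrix at period $t$. For weakly cross-correlated Gaussian noise that is no rougher than the factors, a known number of factors and $\kappa_t$ bounded below, the error at each later period is of order $\kappa_t^{-1}n^{-1/2}+\kappa_t^{-2}$, up to logarithms. If the factors are also autocorrelated at fine scales, a second estimator removes the term $\kappa_t^{-2}$ and finds the number of factors at a typical period, without pervasiveness or sparsity. Its factor count, and an affine-invariant error bound, remain valid for any noise distribution, subject to moment bounds on one linear combination per factor. Lower bounds for one factor show that the rates for the loading space are minimax optimal up to logarithms.

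*Keywords:* Canonical analysis; Functional time series; High-dimensional data; Minimax rate; Time-varying loadings; Weak factors.

## 1 Introduction

Large panels of curves, such as intraday prices of many assets or daily consumption profiles of many households, are often summarized by a few common factors. Guo, Qiao, Wang and Wang (2021) proposed the model $Y_t(\cdot)=AX_t(\cdot)+\varepsilon_t(\cdot)$, with $r$ functional factors, a constant $p\times r$ loading matrix and white noise. When the squared singular values of $A$ are of order $p^{1-\delta}$, they estimate its column space at the rate $p^{\delta}n^{-1/2}$. To handle weak factors in exponentially high dimension, they assume that $A$ is sparse.

That rate coincides with the one Lam and Yao (2012) obtained for scalar series. This raises the question of what can be learned from curves that cannot be learned from numbers. In this model the same loadings act on every feature of a curve, so a single period may contain many replicates of them. We therefore study

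$$
Y_t(\cdot)=A_tX_t(\cdot)+E_t(\cdot),\qquad E_t(\cdot)=\Omega_t\varepsilon_t(\cdot),\qquad t=1,\dots,n. \tag{1}
$$

Here $A_t$ is a $p\times r$ matrix of rank $r$, and $\Omega_t$ is an invertible $p\times p$ matrix. *No relation is imposed between the loading spaces of different periods.*

The factor models for functional panels in Tavakoli, Nisol and Hallin (2023), Li, Qiao and Wang (2023) and Leng et al. (2024) keep the loadings fixed over time. So does the weighted method of Qiao et al. (2025), which attains $p^{\delta/2}n^{-1/2}$ for scalar series with weakly correlated noise. Methods for changing loadings typically rely on smoothness in time (Su and Wang, 2017) or on separated breaks (Barigozzi, Cho and Fryzlewicz, 2018).

The closest precedent is high-frequency econometrics, where betas and loadings are recovered from one period (Barndorff-Nielsen and Shephard, 2004; Aït-Sahalia and Xiu, 2017; Pelger, 2019). There the curves are semimartingales, so a known operation, differencing, produces nearly uncorrelated replicates. No such operation is known in our setting. The series may have different noise covariance operators, and the operation has to be learned while the loadings move. Infinite dimensionality is also known to help in classification (Delaigle and Hall, 2012).

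On the method side, we show that it is enough to project each curve off the span of earlier curves. We combine this projection with each of the two standard ways of identifying factors. The first uses their cross-sectional strength, as in Bai and Ng (2002). The second uses their serial dependence, and gives an affine-equivariant analysis in the spirit of Box and Tiao (1977) that works when $p$ far exceeds $n$.

On the theory side, the table lists the rates, without logarithms, when $\kappa_t^2\asymp p^{1-\delta}$.

| Result | Loadings | Cross-correlation of noise | Rate |
|---|---|---|---|
| Guo et al. (2021) | constant | unrestricted | $p^{\delta}n^{-1/2}$ |
| Qiao et al. (2025), scalar series | constant | weak | $p^{\delta/2}n^{-1/2}$ |
| Theorem 1 | arbitrary in $t$ | weak | $p^{(\delta-1)/2}n^{-1/2}+p^{\delta-1}$ |
| Theorem 2(iii) | arbitrary in $t$ | may be strong (Condition 3′) | $p^{\delta/2}n^{-1/2}$ |
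| Theorem 2(iv) | arbitrary in $t$ | weak | $p^{(\delta-1)/2}n^{-1/2}$ |

Our assumptions and the earlier ones are not nested. We need independent noise, Gaussian in the weakly correlated case, and factor curves with more than $np$ dimensions that are at least as rough as the noise. Theorem 2 also needs autocorrelation at fine scales, and it concerns a randomly chosen period. Theorem 3 shows that the last three rates cannot be improved for one factor.

Section 2 describes the estimators, Section 3 gives their properties and Section 4 gives lower bounds. Section 5 discusses limitations. All proofs are in the Supplementary Material.

**Notation.** Let $\mathbb H=L_2(\mathcal U)$. We identify $y\in\mathbb H^p$ with the operator $f\mapsto(\langle y_j,f\rangle)_{j\le p}$ from $\mathbb H$ to $\mathbb R^p$. For an orthogonal projection $P$ on $\mathbb H$, $yP$ is then the vector of projected curves and $yPy^*$ is their Gram matrix. The orthogonal projection onto the span of the curves in $y$ is $\Pi[y]$.

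We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\mathcal S}$ for the Hilbert–Schmidt norm, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $\preceq$ for the semidefinite order. The column space of $A$ is $\mathcal C(A)$. If $Q_1,Q_2$ are orthonormal bases of $\mathcal C(A_1),\mathcal C(A_2)$ with $r_1,r_2$ columns, then
$$\mathcal D(A_1,A_2)=\{1-\operatorname{tr}(Q_1Q_1^{\mathsf T}Q_2Q_2^{\mathsf T})/\max(r_1,r_2)\}^{1/2}.$$
Finally, $\kappa_t=\sigma_r(A_t)$, $\Lambda=\log(np)$, and $c,C$ are positive constants that may change from line to line.

## 2 Methodology

### 2.1 Model Setup and Covariance-based Estimation

The matrices $A_t,\Omega_t$ are nonrandom and unknown, and $1\le r<p$. We estimate $\mathcal C(A_t)$ for $t\in\mathcal T=\{t:n/2<t\le n\}$. Earlier periods can be treated by replacing $n$ with $n/2$, $n/4$, and so on.

Direct least squares within one period fails. Suppose that $r=1$, that $X_t$ is known and that the noise curves have covariance operator $L$. Each fitted loading then has variance $\langle X_t,LX_t\rangle/\|X_t\|^4$, which does not decrease with $n$ or $p$.

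Let $P_s$ be the projection onto the orthogonal complement of all curves in $Y_1,\dots,Y_s$. Put $m=\lfloor n/10\rfloor$, draw $\tau$ uniformly from $\{m+1,\dots,2m\}$ independently of the data, and set
$$P=P_\tau .$$
Our first estimator $\widetilde A_t$ consists of the $r$ leading eigenvectors of $Y_tPY_t^*$.

### 2.2 Autocovariance-based Estimation

Choose an integer $\ell$ slightly larger in order than $\Lambda$, and put $\theta=(\ell^2/n)^{1/4}$. Define
$$
\Pi_s=\Pi[Y_sP],\qquad F_t=\Big(I+\frac1\ell\sum_{2m<s\le t-2\ell}\Pi_s\Big)^{-1},\qquad T_t=\Pi_{t-1}F_t\Pi_{t-2}F_t\cdots F_t\Pi_{t-\ell}.
$$
Let $\hat r_t$ be the number of singular values of $T_t$ above $\theta^{\ell/2}$. Let $\widehat U_t:\mathbb R^{\hat r_t}\to\mathbb H$ collect the corresponding left singular functions. Our second estimator is
$$\widehat A_t=Y_tF_t\widehat U_t .$$

Both estimators use only data up to time $t$, and need only linear algebra on the Gram matrix of the observed curves. If each $Y_s$ is multiplied by its own invertible matrix $M_s$, then $\hat r_t$ is unchanged and $\widehat A_t$ becomes $M_t\widehat A_t$.

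### 2.3 Weight Operators

Like the weight matrix of Guo et al. (2021), the operators $P$ and $F_t$ have a regression interpretation. Suppose that the $p$ residual curves of one period could explain a sizeable fraction of an independent residual factor curve. Projecting them out would then remove that fraction of the remaining factor variance. But $n$ periods remove at most $np$ dimensions, so under polynomial decay the logarithm of this variance falls by only $O(\Lambda)$ in total. At a typical step the explained fraction is therefore $O(\Lambda/n)$, whatever the noise distribution.

The operator $F_t$ damps directions that occur often in the residual spans. The product $T_t$ then keeps only those directions that are passed on from each period to the next. This makes $F_t\widehat U_t$ an instrument for $X_t$.

## 3 Theoretical Properties

Throughout, $n\to\infty$, $r$ is fixed, and $p$ and the model may depend on $n$. The constants in the conditions do not depend on $n$, $p$ or $t$.

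**Condition 1.** The $\varepsilon_t$ are i.i.d. in $\mathbb H^p$ and independent of the innovations $\{\eta_{ti}\}$ in Condition 2.

**Condition 2.** $X_t=\sum_{j\ge0}\Psi_j\eta_{t-j}$, where $\Psi_j:\ell_2\to\mathbb H^r$ and $\eta_t=(\eta_{ti})_{i\ge1}$. The $\eta_{ti}$ are independent, with mean zero, variance one and fourth moments at most $C$. There are constants $\varrho\in(0,1)$ and $b>0$, and a covariance operator $L$ on $\mathbb H$ with trace one and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, such that:

(i) $\Psi_0\Psi_0^*\succeq c\,I_r\otimes L$ and $\Psi_j\Psi_j^*\preceq C\varrho^{2j}I_r\otimes L$ for all $j\ge0$;

(ii) $\sum_{i>np}\lambda_i\ge(np)^{-b}$.

Part (i) says that the factors have short memory and a common degree of smoothness. It allows serially independent factors. Part (ii) holds whenever $\lambda_i\ge ci^{-a}$ for some $a>1$, as for Brownian and Matérn curves.

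**Condition 3.** $\Omega_t=I_p$ and $\kappa_t\ge c$ for all $t$, and $\varepsilon_t$ is centred Gaussian with covariance operator at most $I_p\otimes L$.

**Condition 3′.** There are nonrandom $p\times r$ matrices $B_t$ with $B_t^{\mathsf T}A_t=I_r$ such that $e_t=B_t^{\mathsf T}E_t$ satisfies, for every nonrandom orthogonal projection $R$,
$$\mathbb E\|e_tR\|_{\mathcal S}^2\le C\operatorname{tr}(RL),\qquad \operatorname{Var}(\|e_tR\|_{\mathcal S}^2)\le C\|RLR\|_{\mathcal S}^2 .$$

Condition 3 describes weakly cross-correlated noise that is no rougher than the factors. Its covariance may be heterogeneous and nonseparable. It implies Condition 3′ with $B_t=A_t(A_t^{\mathsf T}A_t)^{-1}$.

Condition 3′ asks that some $r$ unknown linear combinations of the series carry the factors with a bounded noise-to-signal ratio. The other $p-r$ combinations need have no moments. The condition also holds for strong factors, $\kappa_t^2\ge cp$, with arbitrarily cross-correlated centred Gaussian noise whose marginal covariances are at most $CL$.

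**Condition 4.** $\sigma_r\{\mathbb E(X_tRX_{t-1}^*)\}\ge c\operatorname{tr}(RL)$ for every nonrandom orthogonal projection $R$ of codimension at most $np$.

Condition 4 says that autocorrelation is still present at fine scales. It holds if all basis coefficients follow independent stable VAR(1) models with a common invertible coefficient matrix and innovation covariances $\lambda_iI_r$. These are the factor dynamics simulated by Guo et al. (2021), without truncation of the basis. It also holds for independent AR(1) scores whose coefficients lie in $[c,\varrho]$.

**Theorem 1.** *Let Conditions 1–3 hold and $\Lambda=o(n^{1/2})$, and suppose that $r$ is known. Then for any $t=t_n\in\mathcal T$,*
$$\mathcal D(\widetilde A_t,A_t)=O_p\Big(\frac1{\kappa_t}\sqrt{\frac{\Lambda}{n}}+\frac{\log p}{\kappa_t^2}\Big).$$

**Remark 1.** For strong factors the error at a single period is $(np)^{-1/2}+p^{-1}$, up to logarithms. Under the conditions of the theorem, consistency holds as soon as $\kappa_t^2/\log p\to\infty$.

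**Theorem 2.** *Let Conditions 1, 2, 3′ and 4 hold, with $\ell/\Lambda\to\infty$ and $\ell=o(n^{1/2})$. Let $t$ be uniform on $\mathcal T$, independent of $\tau$ and the data. Then the following assertions hold.*

*(i) $\mathbb P(\hat r_t=r)\to1$.*

*(ii) There are a random invertible $r\times r$ matrix $G_t$ and a variable $\xi_n=O_p(\sqrt{\ell/n})$ such that, with probability tending to one,*
$$\|w^{\mathsf T}(\widehat A_tG_t-A_t)\|\le\xi_n\,\frac{\|w^{\mathsf T}E_tP\|}{\{\operatorname{tr}(PL)\}^{1/2}}\qquad\text{for all }w\in\mathbb R^p .$$

*(iii) If also $\mathbb E(E_s^*E_s)\preceq CpL$ for all $s$, then $\kappa_t\mathcal D(\widehat A_t,A_t)=O_p(\sqrt{p\ell/n})$.*

*(iv) If Condition 3 holds, then $\kappa_t\mathcal D(\widehat A_t,A_t)=O_p(\sqrt{\ell/n})$.*

**Remark 2.** (i) Drawing $t$ at random turns each probability into an expected fraction of periods. For example, the expected fraction of $t\in\mathcal T$ with $\hat r_t\ne r$ tends to zero.

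(ii) The ratio in part (ii) is the noise level of the combination $w$ relative to the factors. All linear combinations of the loadings are thus estimated simultaneously at a nearly root-$n$ relative rate.

(iii) Part (iv) covers dense loadings with $\kappa_t\asymp1$, that is $\delta=1$, in exponentially high dimension. For constant loadings it gives consistency without the restriction $p^\delta=o(n^{1/2})$ or the sparsity assumed by Guo et al. (2021).

## 4 Lower Bounds

Although each $A_t$ acts at only one period, the attainable accuracy depends on $n$. The reason is that the history limits how much can be learned about the eigenfunctions of $L$.

Fix $a>1$, and let $p\ge2$, $\kappa\ge1$ and $M\ge8np$. Consider Gaussian models with $r=1$, $\Omega_t=I_p$ and $\kappa\le\kappa_t\le2\kappa$. Let $L$ have exactly $M$ positive eigenvalues, known and proportional to $2^{-a\lfloor\log_2i\rfloor}\asymp i^{-a}$. The rank $M$ is finite but may be arbitrarily large.

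**Theorem 3.** *There is $c>0$, depending only on $a$, such that the following holds for all large $n$. Let $t$ be fixed or uniform on $\mathcal T$. For any estimator $\bar A_t$, and in each case below, some model of this form satisfies*
$$\mathbb P\{\mathcal D(\bar A_t,A_t)\ge c\min(1,\psi)\}\ge1/4 .$$

*(i) The model satisfies Conditions 1–4, and $\psi=\kappa^{-1}n^{-1/2}$.*

*(ii) The model satisfies Conditions 1, 2, 3′, 4 and $\mathbb E(E_s^*E_s)\preceq pL$, and $\psi=\kappa^{-1}(p/n)^{1/2}$.*

*(iii) The model satisfies Conditions 1–3, and $\psi=\kappa^{-2}$.*

Both terms in Theorem 1, and the rates in Theorem 2(iii) and (iv), are therefore optimal up to logarithms. The next result shows that Condition 2(ii), Condition 4 and the growth restriction on $p$ cannot simply be deleted.

**Proposition 1.** *Let $r=1$, let the factor be Gaussian with covariance $L$, and fix $t$.*

*(i) Suppose that $L$ has finite rank $d$ and $E_s\sim N(0,I_p\otimes L)$. For every $n$ and every estimator, the supremum of $\mathbb E\,\mathcal D^2(\bar A_t,A_t)$ over $\kappa\le\kappa_t\le2\kappa$ is at least $c\min\{1,p/(d\kappa^2)\}$.*

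*(ii) Suppose that $p=2$ and that the factor scores are independent AR(1) processes with fixed coefficients satisfying $|\phi_i|\le1/2$ and $\sum_i\phi_i^2<\infty$. Then no estimator is uniformly consistent under Conditions 1 and 3′.*

*(iii) If $p\ge2n^n$, no estimator is uniformly consistent under Conditions 1, 2, 3′ and 4, even for constant loadings.*

Part (i) with $d=1$ shows that period-by-period estimation is impossible for scalar series, even with strong factors.

## 5 Discussion

Under our conditions, the history of a functional panel is needed only to learn how to compare curves. It need not contain any information about the current loadings.

The main cost is resolution. If only $d$ eigenvalues of $L$ are positive, with $\lambda_i\asymp i^{-a}$, the methods can be applied to stretches of length $n'=\min(n,\lfloor d/(2p)\rfloor)$, provided that $\log(n'p)=o(\sqrt{n'})$. This replaces $1/n$ by $1/n+p/d$ in the rates. Proposition 1(i) shows that the extra term is unavoidable under Condition 3. Condition 4 is a further real restriction, since it fails for AR(1) scores whose coefficients tend to zero. Theorem 1 does not use it.

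Three questions remain open. The first is the exact limit on $\log p$, which our results place between $n^{1/2}$ and $n\log n$. The second is whether the logarithmic factors can be removed. The third is the extension to serially dependent noise. We have not studied finite-sample performance.

---

# Supplementary Material

Section S.1 proves the main results, using the lemmas of Section S.2.

Let $Q_s$ and $W_s$ be orthonormal bases of $\mathcal C(A_s)$ and of its orthogonal complement. Let $\mathcal G$ be the $\sigma$-field generated by $\tau$ and $(\eta_s,\varepsilon_s)_{s\le\tau}$. Put
$$\mu_s=\operatorname{tr}(P_sL),\qquad \mu=\mu_\tau,\qquad \bar L=PLP/\mu,\qquad x_s=X_sP/\sqrt\mu .$$
For $s>\tau$, define
$$\Xi_s=\Pi[\varepsilon_sP],\qquad N_s=\Pi[W_s^{\mathsf T}Y_sP],\qquad N_s'=\Pi[W_{\tau+1}^{\mathsf T}\Omega_{\tau+1}\varepsilon_sP].$$
Since $W_s^{\mathsf T}Y_s=W_s^{\mathsf T}\Omega_s\varepsilon_s$ and $\Omega_s$ is invertible, each of $\Pi_s-N_s$, $\Xi_s-N_s$ and $\Xi_s-N_s'$ is a projection of rank at most $r$. Given $\mathcal G$, the pairs $(\Xi_s,N_s')$ are i.i.d. We denote their conditional means by $\bar\Xi$ and $\bar N$.

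We use two elementary facts. A nonnegative variable whose conditional mean is $O_p(a_n)$ is itself $O_p(a_n)$. A quadratic form in the $\eta_{ti}$ with coefficient operator $J$ has variance at most $C\|J\|_{\mathcal S}^2$.

## S.1 Proofs of main theoretical results

### S.1.1 Proof of Theorem 1

Write $Y_tP/\sqrt\mu=A_tx_t+g$, where $g=\varepsilon_tP/\sqrt\mu$. Choose any $\ell$ with $\ell/\Lambda\to\infty$ and $\ell=o(n^{1/2})$. By Lemma 2, $\sigma_r(x_t)\ge c_1$ with probability tending to one, for some constant $c_1>0$. By Lemma 4, $\|g\|^2=O_p(\log p)$.

Take $x_t'$ from Lemma 2 and $K$ from Lemma 4. Then
$$\mathbb E(\|gx_t'^*\|_{\mathcal S}^2\mid\mathcal G)\le C\operatorname{tr}(K\bar L)=O_p(\Lambda/n).$$
Since $\|x_t-x_t'\|=o_p(1/n)$, we obtain $\|gx_t^*\|=O_p(\sqrt{\Lambda/n})$.

If $\|g\|>c_1\kappa_t/2$, then $\mathcal D\le1\le C\|g\|^2/\kappa_t^2$. Otherwise, let $v$ be a column of $\widetilde A_t$, and let $\nu$ be the corresponding singular value of $A_tx_t+g$. Then $\nu\ge c_1\kappa_t/2\ge\|g\|$ and
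$$\nu^2W_t^{\mathsf T}v=W_t^{\mathsf T}g\,(x_t^*A_t^{\mathsf T}v+g^*v).$$
Moreover $c_1\|A_t^{\mathsf T}v\|\le\|x_t^*A_t^{\mathsf T}v\|\le\nu+\|g\|\le2\nu$. Hence
$$\|W_t^{\mathsf T}v\|\le C\|gx_t^*\|/\kappa_t+C\|g\|^2/\kappa_t^2 .$$
The result follows because $\mathcal D^2=r^{-1}\sum_v\|W_t^{\mathsf T}v\|^2$. $\square$

### S.1.2 Proof of Theorem 2

Write $F=F_t$. Maxima over $s$ range over $t-\ell<s\le t$. The proof has five steps.

**Step 1. A direction chosen from one period is, after weighting, nearly orthogonal to all the noise of the next.**

Apply Lemma 3 conditionally on $\mathcal G$ to $\Xi_{2m+1},\dots,\Xi_{3m}$, with $x=\ell/3$. Except with probability $mpe^{-\ell/3}\le1/n$,
$$\frac m2\bar\Xi\preceq\sum_{2m<v\le3m}\Xi_v+\ell I\preceq\ell F_t^{-1}+mD\qquad\text{for all }t\in\mathcal T.$$
Here $D=m^{-1}\sum_{2m<v\le3m}(\Xi_v-N_v)$ is nonnegative, has trace at most $r$, and does not depend on $t$. On this event,
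$$\gamma_{t,s}:=\|\Pi_{s-1}F_t\bar\Xi F_t\Pi_{s-1}\|\le2\ell/m+2\operatorname{tr}(DF_t\Pi_{s-1}F_t).$$
Off the event, $\gamma_{t,s}\le1$. Averaging over $t$ with Lemma 5 gives $\mathbb E\gamma_{t,t-j}\le C\ell/n$ for $0\le j<\ell$.

Let $s=t-j$. Let $R$ be an operator with range in that of $\Pi_{s-1}$, determined by $t$, $\tau$, the factors and the noise before time $s$. Given these variables, $F$ and $\gamma_{t,s}$ are fixed and $\Xi_s$ has mean $\bar\Xi$. The conditional mean of $\|\Xi_sFR\|_{\mathcal S}^2$ is therefore at most $\gamma_{t,s}\|R\|_{\mathcal S}^2$. With $0/0=0$,
$$\mathbb E\big(\|\Xi_sFR\|_{\mathcal S}^2/\|R\|_{\mathcal S}^2\big)\le C\ell/n. \tag{S.1}$$

**Step 2. The weighting leaves the factors nearly intact.** We show that
$$\max_s\{\|x_s\Xi_{s-1}\|+\|x_s(I-F)\|\}=o_p(1). \tag{S.2}$$
First, $\operatorname{tr}(\Xi_v\bar L)\le\operatorname{tr}(N_v'\bar L)+r\|\bar L\|$. Lemma 1 then gives
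$$\max_s\operatorname{tr}(\Xi_{s-1}\bar L)=O_p(\ell\Lambda/n+\sqrt{\Lambda/n})=o_p(1).$$

Second, the curves of $Y_vP$ lie in the span of those of $\varepsilon_vP$ and $X_vP$. So $\Pi_v$ is at most $N_v'$ plus a projection of rank at most $2r$. Hence $F^{-1}\preceq I+J_1+J_2$, where $J_1=\ell^{-1}\sum_{2m<v\le n}N_v'$, $J_2\succeq0$ and $\operatorname{tr}J_2\le2rn/\ell$.

Put $J=(I+J_1)^{-1}-(I+J_1+J_2)^{-1}$. Then $0\preceq J\preceq I$ and $J\preceq(I+J_1)^{-1}J_2(I+J_1)^{-1}$, so $\|J\|_{\mathcal S}^2\le\operatorname{tr}J\le2rn/\ell$. Since $I-F\preceq J_1+J$, Lemma 1 gives
$$\operatorname{tr}\{(I-F)\bar L\}\le\operatorname{tr}(J_1\bar L)+\|J\|_{\mathcal S}\|\bar L\|_{\mathcal S}=O_p(\Lambda/\ell+\sqrt{\Lambda/\ell})=o_p(1).$$
Now (S.2) follows from Lemma 2(iii) and $(I-F)^2\preceq I-F$.

**Step 3. Consecutive factor directions are linked.** Put
$$z_s=B_s^{\mathsf T}Y_sP(I-N_s)/\sqrt\mu=(x_s+e_sP/\sqrt\mu)(I-N_s),\qquad S_s=\Pi_s-N_s .$$
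The matrix $(B_s,W_s)$ is invertible, so $S_s=\Pi[z_s]$. The curves of $z_s-x_s$ lie in the range of $\Xi_s$.

We have $\ell\|\bar L\|_{\mathcal S}^2=o_p(1)$. Condition 3′, Chebyshev's inequality and Lemma 2 therefore give $\|x_s\|+\|z_s\|\le C$ for all $t-\ell\le s\le t$, with probability tending to one. By (S.2) and Lemma 2(ii), uniformly in $s$,
$$x_sFz_{s-1}^*=x_sFx_{s-1}^*+x_sF\Xi_{s-1}(z_{s-1}-x_{s-1})^*=\Gamma_1+o_p(1). \tag{S.3}$$

By (S.1) with $R=S_{s-1}$ and a union bound, $\max_s\|\Xi_sFS_{s-1}\|=O_p(\ell/\sqrt n)=o_p(1)$. Thus $(z_s-x_s)Fz_{s-1}^*=o_p(1)$, and $z_sFz_{s-1}^*=\Gamma_1+o_p(1)$ uniformly in $s$. Condition 4 gives $\sigma_r(\Gamma_1)\ge c$. So there is a constant $c_0\in(0,1)$ such that, with probability tending to one, all these $S_s$ have rank $r$ and
$$\|S_sFf\|\ge c_0\|f\|\quad\text{for all }f\text{ in the range of }S_{s-1},\quad t-\ell<s\le t. \tag{S.4}$$

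**Step 4. The product $T_t$ isolates the factor directions.** We use an invariant-cone argument, as is usual for matrix products.

Let $T^{(t-\ell)}=\Pi_{t-\ell}$ and $T^{(s)}=\Pi_sFT^{(s-1)}$, so that $T_t=T^{(t-1)}$. Let $V_s$ be the projection onto the range of $T^{(s)}S_{t-\ell}$, and put $R_s=(I-V_s)T^{(s)}$. Both $V_{s-1}$ and $R_{s-1}$ are admissible in (S.1). Except with probability $C\ell^2/(n\theta^2)=C\theta^2\to0$, we therefore have, for all $s$,
$$\|N_sFV_{s-1}\|\le\theta,\qquad \|N_sFR_{s-1}\|_{\mathcal S}\le\theta\|R_{s-1}\|_{\mathcal S}. \tag{S.5}$$

Work on the events (S.4) and (S.5), and put $\alpha=2\theta/c_0$. We claim that $V_s$ has rank $r$ and $\|N_sV_s\|\le\alpha$. This is clear for $s=t-\ell$. Suppose that it holds for $s-1$, and let $f$ be a unit vector in the range of $V_{s-1}$. Since $f=S_{s-1}f+N_{s-1}f$, for large $n$,
$$\|\Pi_sFf\|\ge\|S_sFf\|\ge c_0(1-\alpha)-\alpha\ge c_0/2,\qquad \|N_sFf\|\le\theta .$$
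This proves the claim, and also gives $\sigma_r(T_t)\ge(c_0/2)^{\ell-1}$.

As $V_s$ and $S_s$ have equal rank, $\|V_s-S_s\|=\|N_sV_s\|\le\alpha$. The operator $\Pi_sF$ maps the range of $V_{s-1}$ into that of $V_s$, so
$$R_s=(I-V_s)(N_s+S_s)FR_{s-1},\qquad \|R_s\|_{\mathcal S}\le(\theta+\alpha)\|R_{s-1}\|_{\mathcal S}.$$
Since $\|R_{t-\ell}\|_{\mathcal S}\le\sqrt p\le e^{\ell-1}$, we obtain
$$\sigma_{r+1}(T_t)\le\|R_{t-1}\|\le(C\theta)^{\ell-1}.$$
Because $\theta\to0$, the threshold $\theta^{\ell/2}$ eventually lies between the two bounds. This proves (i). In addition,
$$\|(I-S_{t-1})\widehat U_t\|\le\alpha+\|R_{t-1}\|/\sigma_r(T_t)\to0. \tag{S.6}$$

**Step 5. The loadings.** Let $H=x_tF\widehat U_t$. By (S.3), $\sigma_r(x_tFS_{t-1})\ge c$ with probability tending to one, and (S.6) then gives $\sigma_r(H)\ge c/2$.

The range of $F\widehat U_t$ lies in that of $P$, and $E_tP=E_tP\Xi_t$. With $G_t=(\sqrt\mu H)^{-1}$,
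$$\widehat A_tG_t-A_t=\mu^{-1/2}E_tP\,\Xi_tF\widehat U_tH^{-1}. \tag{S.7}$$
By (S.1), $\|\Xi_tF\widehat U_t\|_{\mathcal S}=O_p(\sqrt{\ell/n})$. This proves (ii).

When $\hat r_t=r$, we have $\kappa_t\mathcal D(\widehat A_t,A_t)\le\|\widehat A_tG_t-A_t\|$. Under the assumption in (iii), $\|E_tP\|_{\mathcal S}^2=O_p(p\mu)$, which proves (iii).

Under Condition 3, condition as in Step 1 and use Lemma 4. The conditional mean of $\mu^{-1}\|\varepsilon_tF\widehat U_t\|_{\mathcal S}^2$ is
$$\operatorname{tr}(\widehat U_t^*FKF\widehat U_t)\le(\|K\|+2)\,\hat r_t\,\gamma_{t,t}=O_p(\ell/n).$$
Together with (S.7), this proves (iv). $\square$

### S.1.3 Proof of Theorem 3

**Step 1. Reduction for (i) and (ii).** Take orthonormal $w_1,w_2\in\mathbb R^p$. Let $\omega=1$ for (i) and $\omega=\sqrt p$ for (ii). Let $X_s$ be a Gaussian AR(1) process with scalar coefficient $1/2$ and covariance $L$. Set
$$A_s=\kappa w_1+\beta_s\omega w_2,\qquad \varepsilon_s=\omega w_2\zeta_s,$$
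where the $\zeta_s$ are i.i.d. $N(0,L)$, $\beta_s\in\{0,\Delta\}$ and $\Delta=\min(c_2n^{-1/2},\kappa/\omega)$. The stated conditions hold with $b=a$ and $B_s=w_1/\kappa$.

The two possible loading spaces are at distance at least $\Delta\omega/(\sqrt2\kappa)$. It thus suffices to find a prior under which every guess of $\beta_t$ is wrong with probability at least $1/4$.

Take the $\beta_s$ independent and uniform on $\{0,\Delta\}$. Take the eigenfunctions of $L$ to be a uniformly random orthonormal basis of a fixed $M$-dimensional subspace. Reveal $\beta_s$ for all $s\ne t$. The data are then equivalent to the curves $X_1,\dots,X_n$, the curves $\zeta_s$ for $s\neq t$, and $v=\zeta_t+\beta_tX_t$. Given their Gram matrix, their law does not depend on $\beta_t$.

Work in eigencoordinates. After an invertible linear transformation, the first $2n-1$ curves are the i.i.d. $N\{0,\operatorname{diag}(\lambda_i)\}$ rows of a matrix $Z$ with first row $x=X_t$. The Gram matrix is a function of $(Z,Zv,\|v\|^2)$. We show that the two laws of this triple are within total variation distance $1/2$.

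**Step 2. Replacing the shift by one that is hard to detect.** Let $k$ be a power of two in $[4n,8n)$. The eigenvalues have a common value $\lambda$ on $J=[k,2k)$. Let $Z_J$ consist of these columns of $Z$, and let $x_1$ be the part of $x$ on the coordinates $i\ge2k$. Put
$$x_2=Z_J^{\mathsf T}(Z_JZ_J^{\mathsf T})^{-1}Zx_1,\qquad x'=x-x_1+x_2,$$
where $x_2$ is supported on $J$. Then $Zx'=Zx$.

We have $\mathbb E\|x_1\|^2\le Cn\lambda$ and
$$\mathbb E\|Zx_1\|^2=\mathbb E\|x_1\|^4+(2n-2)\sum_{i\ge2k}\lambda_i^2\le Cn^2\lambda^2 .$$
The matrix $Z_J$ is independent of $Zx_1$, and the inverse Wishart mean is $\mathbb E(Z_JZ_J^{\mathsf T})^{-1}=I/\{\lambda(k-2n)\}$. Hence $\mathbb E\|x_2\|^2\le Cn\lambda$ and $\mathbb E\|L^{-1/2}x'\|^2\le Cn$. By Pinsker's inequality, the laws of $(Z,\zeta_t)$ and $(Z,\zeta_t+\Delta x')$ are within $C\Delta\sqrt n$.

**Step 3. Comparing the two shifts.** The vectors $\zeta_t+\Delta x$ and $\zeta_t+\Delta x'$ have the same image under $Z$. Since $\langle x,x'-x\rangle=0$, their squared norms differ by
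$$y=2\Delta\langle\zeta_t,x_1-x_2\rangle-\Delta^2\|x_1-x_2\|^2,\qquad \mathbb E|y|\le C\lambda(\Delta\sqrt n+\Delta^2n).$$

Given $Z$, consider the component of $\zeta_t$ in the null space of $Z_J$ within $\mathbb R^J$. It is orthogonal to $x$ and $x'$, and independent of the rest of $\zeta_t$. It affects neither $y$ nor the image under $Z$, and it adds $\lambda\chi^2_{k-2n+1}$ to both squared norms. This $\chi^2$ density is unimodal and at most $1/2$. A shift by $y$ therefore changes the law by at most $|y|/(2\lambda)$ in total variation.

The total distance is at most $C(\Delta\sqrt n+\Delta^2n)$, which is at most $1/2$ for small $c_2$. This proves (i) and (ii).

**Step 4. Part (iii).** Let the $X_s$ be i.i.d. $N(0,L)$. Take constant loadings $a_0,a_1$ of norm $\kappa$ with $\mathcal D(a_0,a_1)=1/(2\kappa^2)$. Then $O=a_0a_0^{\mathsf T}-a_1a_1^{\mathsf T}$ has norm $1/2$. Pair $a_0$ with noise covariance $(I_p/2)\otimes L$, and $a_1$ with $(I_p/2+O)\otimes L$. Both models satisfy Conditions 1–3, and they give the same law for the data. $\square$

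### S.1.4 Proof of Proposition 1

The testing inequalities used here are in Tsybakov (2009, Chapter 2).

(i) Fix the loadings at the other periods. Let $A_t=\kappa(1,\Delta v^{\mathsf T})^{\mathsf T}$, where $v\in\{-1,1\}^{p-1}$ and $\Delta^2=\min\{1/p,1/(4d\kappa^2)\}$. The squared distance $\mathcal D^2$ between two such loadings is at least $\Delta^2$ times their Hamming distance. Changing one sign gives Kullback–Leibler divergence $2\kappa^2\Delta^2d\le1/2$. Assouad's lemma gives the claim.

(ii) Let $Y_s=(X_s,\zeta_s)^{\mathsf T}$ with $\zeta_s$ i.i.d. $N(0,L)$. Compare this with the model in which the two series are swapped at time $t$ only. Both satisfy Conditions 1 and 3′, and their loadings at time $t$ are orthogonal.

Given the other periods, the $i$th standardized score of $X_t$ is Gaussian with variance $v_i\ge(1-\phi_i^2)/(1+\phi_i^2)$. Its conditional mean has variance $1-v_i$. The divergence between the models is therefore $\sum_i(1/v_i-1)\le3\sum_i\phi_i^2$. This is bounded in $n$, so the testing error is bounded away from zero.

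(iii) Choose an index $J$ uniformly from $\{1,\dots,p\}$. Let series $J$ be a noiseless AR(1) factor satisfying Conditions 2 and 4, with path law $\pi$. For each other series, draw an independent path from $\pi$ and treat it as a parameter. Let that series be i.i.d. uniform on the $n$ curves of its path.

The marginal law $\nu$ of such a series satisfies $\nu\ge n^{-n}\pi$. Hence any guess $\hat J$ satisfies
$$\mathbb P(\hat J=J)\le p^{-1}\sum_jn^n\,\nu^{\otimes p}(\hat J=j)\le1/2 .$$
Different values of $J$ give orthogonal loadings. $\square$

## S.2 Auxiliary lemmas

In Lemmas 1, 2 and 4 we assume Conditions 1, 2 and 3′, and $\Lambda=o(n^{1/2})$.

The first lemma makes the argument of Section 2.3 precise. Tracking the residual trace after projecting off sampled vectors is familiar from randomized low-rank approximation (Halko, Martinsson and Tropp, 2011; Chen et al., 2022). We use it in the opposite direction: slow progress implies that the residual is spread over many dimensions.

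**Lemma 1.** *(i) For any nonrandom integer $h=O(\Lambda)$, $\mathbb P(\mu_{\tau-h}\le2\mu)\to1$. (ii) $\operatorname{tr}(\bar N\bar L)=O_p(\Lambda/n)$. (iii) $\|\bar L\|_{\mathcal S}^2=O_p(\Lambda/n)$.*

*Proof.* The sequence $\mu_s$ is nonincreasing. Since $P_s$ has codimension at most $np$, Condition 2(ii) and Ky Fan's inequality give $(np)^{-b}\le\mu_s\le1$. Therefore, surely,
$$\sum_{s<n}\log(\mu_s/\mu_{s+1})\le b\Lambda .$$
Averaging over $\tau$ gives $\mathbb E\log(\mu_{\tau-h}/\mu)\le hb\Lambda/m\to0$, which proves (i).

Since $P_\tau-P_{\tau+1}=\Pi[Y_{\tau+1}P]$,
$$d:=\operatorname{tr}(\Pi[Y_{\tau+1}P]\bar L)=1-\mu_{\tau+1}/\mu\le\log(\mu/\mu_{\tau+1}).$$
Hence $\mathbb Ed\le b\Lambda/m$, and $\bar d=\mathbb E(d\mid\mathcal G)=O_p(\Lambda/n)$. As $N'_{\tau+1}\preceq\Pi[Y_{\tau+1}P]$, (ii) follows.

For (iii), let $z$ be the first curve of $B_{\tau+1}^{\mathsf T}Y_{\tau+1}P$, so that $d\ge\langle z,\bar Lz\rangle/\|z\|^2$. Write $z=z_0+z_1+z_2$, where the terms come from $\sum_{j\ge1}\Psi_j\eta_{\tau+1-j}$, from $\Psi_0\eta_{\tau+1}$ and from $e_{\tau+1}$, respectively.

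The term $z_0$ is $\mathcal G$-measurable, and we claim that $\|z_0\|^2=O_p(\mu)$. Choose $h=O(\Lambda)$ with $\varrho^{2h}\le(np)^{-b}$. The terms with $j>h$ have total mean square at most $C(np)^{-b}$, and $(np)^{-b}\le\mu$. Given $\tau$, the terms with $j\le h$ are independent of $P_{\tau-h}$. After projection by $P_{\tau-h}\succeq P$, their sum has conditional mean square at most $C\mu_{\tau-h}$. Part (i) proves the claim.

Given $\mathcal G$ and $z_2$, the variable $V=\langle z,\bar Lz\rangle$ satisfies $\mathbb EV\ge c\mu\|\bar L\|_{\mathcal S}^2$ and $\mathbb EV^2\le C(\mathbb EV)^2$, by Condition 2. The Paley–Zygmund inequality gives $V\ge c\mu\|\bar L\|_{\mathcal S}^2/2$ with conditional probability at least some constant $c_3>0$. Given $\mathcal G$, Markov's inequality gives $\|z_1+z_2\|^2\le C\mu$ with probability at least $1-c_3/2$. Consequently
$$\bar d\ge c\,\|\bar L\|_{\mathcal S}^2/(1+\|z_0\|^2/\mu),$$
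which proves (iii). $\square$

For the next lemma, let $\ell/\Lambda\to\infty$ and $\ell=o(n^{1/2})$. Given $t\in\mathcal T$, construct $X_s'$ from $X_s$ by replacing $(\eta_v)_{v\le t-2\ell}$ with an independent copy, and put $x_s'=X_s'P/\sqrt\mu$. The process $X'$ has the law of $X$, and is independent of $(P,F_t,\{\varepsilon_v\})$. Let $\Gamma_k$ be $\mu^{-1}\mathbb E(X_sRX_{s-k}^*)$ evaluated at $R=P$. Condition 2(i) gives $cI_r\preceq\Gamma_0\preceq CI_r$.

**Lemma 2.** *The following hold uniformly in $t$, with maxima over indices in $[t-\ell,t]$.*

*(i) $\max_s\|x_s-x_s'\|_{\mathcal S}=o_p(1/n)$.*

*(ii) $\max_s\|x_sx_{s-k}^*-\Gamma_k\|=o_p(1)$ for $k=0,1$.*

*(iii) If the operators $0\preceq J_s\preceq I$ are functions of $(P,F_t,\{\varepsilon_v\})$, then $\max_s\operatorname{tr}(x_sJ_sx_s^*)\le C\max_s\operatorname{tr}(J_s\bar L)+o_p(1)$.*

*Proof.* Part (i) holds because $\sum_s\mathbb E\|x_s-x_s'\|_{\mathcal S}^2\le C\ell\varrho^{2\ell}(np)^b=o(n^{-2})$.

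Now condition on $(P,F_t,\{\varepsilon_v\})$. The matrix $x_s'x_{s-k}'^*$ has mean $\Gamma_k$, and $\operatorname{tr}(x_s'J_sx_s'^*)$ has mean at most $C\operatorname{tr}(J_s\bar L)$. Each curve of $x_s'$ has covariance at most $C\bar L$, so these quadratic forms have variances at most $C\|\bar L\|_{\mathcal S}^2$. By Lemma 1, $\ell\|\bar L\|_{\mathcal S}^2=o_p(1)$. Chebyshev's inequality, a union bound and (i) give (ii) and (iii). $\square$

The third lemma is a standard lower-tail bound, made dimension-free by the device of Hsu, Kakade and Zhang (2012).

**Lemma 3.** *Let $V_1,\dots,V_k$ be i.i.d. nonnegative random operators with trace-class mean $\bar V$ and $\mathbb EV_1^2\preceq3\bar V$. For $x\ge1$,*
$$\mathbb P\Big(\sum_iV_i\succeq\frac k2\bar V-3xI\Big)\ge1-k\operatorname{tr}(\bar V)e^{-x}.$$

*Proof.* The assumptions pass to finite-dimensional compressions, so by monotone approximation it suffices to treat matrices. For independent self-adjoint matrices $Z_i$, Lemma 3.4 of Tropp (2012) states that
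$$\mathbb E\operatorname{tr}\exp\sum_iZ_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{Z_i}.$$
Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\log\mathbb Ee^{-V_i/3}\preceq-\bar V/6$. Thus $Z=k\bar V/6-\sum_iV_i/3$ satisfies $\mathbb E\operatorname{tr}(e^Z-I)\le0$, and so
$$\mathbb E\operatorname{tr}(e^Z-I-Z)\le k\operatorname{tr}(\bar V)/6 .$$
The function $e^y-1-y$ is nonnegative, and is at least $e^x/6$ for $y\ge x\ge1$. Markov's inequality completes the proof. $\square$

**Lemma 4.** *Let Condition 3 hold, and put $K=P\,\mathbb E(\varepsilon_1^*\varepsilon_1)P/\mu$. Then, for $t\in\mathcal T$,*
$$\|K\|=O_p(1),\quad K\preceq(\|K\|+2)\bar\Xi,\quad\operatorname{tr}(K\bar L)=O_p(\Lambda/n),\quad\|\varepsilon_tP\|^2=O_p(\mu\log p).$$

*Proof.* Let $g=\sum_i\zeta_iD_i$ be a Gaussian vector of curves, with i.i.d. standard normal $\zeta_i$, $\|\mathbb Egg^*\|\le1$ and $K_g=\mathbb Eg^*g$. Wick's formula gives
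$$\mathbb E(g^*g)^2=K_g^2+\sum_{i,j}D_i^*D_jD_j^*D_i+\sum_{i,j}D_i^*D_jD_i^*D_j .$$
The first sum is at most $K_g$, and the second is at most the first by the Cauchy–Schwarz inequality. Also $\Pi[g]\succeq2a\,g^*g-a^2(g^*g)^2$ for every $a>0$. Taking $a=1/(\|K_g\|+2)$, we obtain
$$\mathbb E(g^*g)^2\preceq(\|K_g\|+2)K_g,\qquad K_g\preceq(\|K_g\|+2)\,\mathbb E\Pi[g]. \tag{S.8}$$

To bound $\|K\|$, put $h=\lceil24\Lambda\rceil$, $P'=P_{\tau-h}$, $\mu'=\mu_{\tau-h}$ and $K'=P'\mathbb E(\varepsilon_1^*\varepsilon_1)P'$. Given $(\tau,P')$, the operators
$$g_v=\varepsilon_vP'(K'+\mu'I)^{-1/2},\qquad\tau-h<v\le\tau,$$
are i.i.d. Gaussian. They satisfy $\|\mathbb Eg_vg_v^*\|\le1$, $\mathbb Eg_v^*g_v\preceq I$ and $\operatorname{tr}\mathbb Eg_v^*g_v\le p$. By (S.8), Lemma 3 applies to $g_v^*g_v$ with $x=h/12$. With probability tending to one,
$$\frac1h\sum_vP'\varepsilon_v^*\varepsilon_vP'\succeq\frac14(K'-\mu'I).$$

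Let $f$ be a unit vector in the range of $P$. For these $v$ we have $Y_vf=0$, so $\varepsilon_vf\in\mathcal C(A_v)$ and $\|\varepsilon_vf\|\le\|Q_v^{\mathsf T}\varepsilon_vP'\|_{\mathcal S}$. Hence
$$\mu\|K\|\le\mu'+\frac4h\sum_v\|Q_v^{\mathsf T}\varepsilon_vP'\|_{\mathcal S}^2 .$$
Each summand has conditional mean at most $r\mu'$. Lemma 1(i) gives $\|K\|=O_p(1)$.

The second assertion is (S.8) for $g=\varepsilon_{\tau+1}P/\sqrt\mu$, given $\mathcal G$.

For the third, split $K=K_W+K_Q$ according to $W_{\tau+1}^{\mathsf T}g$ and $Q_{\tau+1}^{\mathsf T}g$. By (S.8), $K_W\preceq(\|K\|+2)\bar N$. By Condition 3, $K_Q\preceq r\bar L$. Now apply Lemma 1(ii) and (iii).

For the last assertion, let $\|\cdot\|_q$ be the Schatten norm. The noncommutative Khintchine inequality of Lust-Piquard (Pisier, 2003, Section 9.8) states that, for $q\ge2$,
$$(\mathbb E\|g\|_q^q)^{1/q}\le C\sqrt q\,\max\{\|(\mathbb Eg^*g)^{1/2}\|_q,\ \|(\mathbb Egg^*)^{1/2}\|_q\}.$$
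Apply it to $g=\varepsilon_tP/\sqrt\mu$, given $\mathcal G$. Both $\mathbb Eg^*g$ and $\mathbb Egg^*$ have trace at most $p$ and norm at most $1+\|K\|$. The right side is thus at most $C\sqrt q\,p^{1/q}(1+\|K\|)^{1/2}$. Take $q=2+\log p$. $\square$

The last lemma is deterministic. It is a delayed version of the telescoping bounds used for recursive least squares (Lai and Wei, 1982).

**Lemma 5.** *For $1\le j\le\ell$, $\ \sum_{t\in\mathcal T}F_t\Pi_{t-j}F_t\preceq28\,\ell I$.*

*Proof.* Put $J_s=(I+\ell^{-1}\sum_{2m<v\le s}\Pi_v)^{-1}$, so that $F_t=J_{t-2\ell}$. The decrements $J_{s-1}-J_s$ are nonnegative and sum to at most $I$. For invertible $0\preceq J\preceq I$ and $\Delta\succeq0$, Woodbury's identity gives
$$J\Delta J\preceq(1+\|\Delta\|)\{J-(J^{-1}+\Delta)^{-1}\}.$$
Apply this with $\Delta=\Pi_s/\ell$, and with $\Delta_t=J_t^{-1}-F_t^{-1}\preceq2I$. In the second case each decrement is counted at most $2\ell$ times. We obtain
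$$\sum_sJ_{s-1}\Pi_sJ_{s-1}\preceq2\ell I,\qquad\sum_{t\in\mathcal T}F_t\Delta_tF_t\preceq6\ell I .$$

For $s=t-j$ we have $F_t=J_{s-1}+J_{s-1}\Delta'F_t$, where $\Delta'=J_{s-1}^{-1}-F_t^{-1}$ satisfies $0\preceq\Delta'\preceq\Delta_t$. Hence, for every $f\in\mathbb H$,
$$\|\Pi_sF_tf\|^2\le2\|\Pi_sJ_{s-1}f\|^2+4\langle F_tf,\Delta_tF_tf\rangle .$$
Summing over $t$ gives $(4\ell+24\ell)\|f\|^2$. $\square$
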